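# Rewriting Function-Free Logic Programs Removes Loops but Not Nested Negation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Global SLS-resolution evaluates a negative subgoal by opening a subsidiary tree. Procedures built on it must cope both with loops and with long chains of nested trees. We ask which of the two can be avoided by rewriting the program. For function-free programs over finite databases without a built-in order, we show that loops can always be avoided, whereas nesting in general cannot even be reduced. For every $c$ we give a program with $O(c)$ variables per clause and the following property. For all large $N$ and every $1\le d\le N^c$, there are databases of size at most $N$, over a fixed binary vocabulary, on which the program uses $d$ nested negations and no equivalent function-free program uses fewer. The competing program may use unrestricted positive recursion and up to $\varepsilon\sqrt{\log N}$ variables per clause, where $\varepsilon>0$ depends on $c$. It follows that, for every $c$, some query has optimal worst-case negation depth $(1-o(1))N^c$ on databases with $N$ constants.

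## 1 Introduction

The declarative semantics of a logic program fixes the answers to a query, and a procedural semantics says how to find them. Many programs define the same query. A difficulty met by a procedural semantics may therefore belong to the query itself, or only to the way the program was written.

For the well-founded semantics [22], the basic top-down procedure is *Global SLS-resolution* [17, 18]. It resolves positive subgoals within one tree and evaluates each negative subgoal in a subsidiary tree. SLG-resolution [5] and SLTNF-resolution [19] add tabling and loop handling to top-down evaluation. In designing the latter, Shen, You and Yuan separated two ancestor relations: one on the subgoals of a tree, for positive loops, and one on the trees themselves, for negative loops. They proposed to implement the method on top of a tabling engine for positive programs.

This separation suggests two questions. (1) Are there queries for which loops are unavoidable? (2) If a positive engine is given for free, how long must the chains of ancestor trees be? The second question asks how far recursion through negation can be traded for positive recursion.

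Kolaitis [13] showed that chains of bounded length do not suffice for all queries. His examples are game trees, whose height is logarithmic in their size. The related bound of Berkholz, Krebs and Verbitsky [2] on quantifier alternation with three or more variables is also logarithmic. The general upper bound is polynomial. These results leave open whether a rewriting with more variables could always make negation shallow.

In this paper we answer both questions for function-free programs over finite databases with no built-in order. Loops are never needed: every query is computed by a program on which ordinary left-to-right evaluation terminates (Theorem 3.1). Our main result is that nesting can be irreducible at every polynomial height (Theorem 4.1). There are programs that nest $N^c$ negations on databases of size $N$, and no equivalent program saves a single level. The chain of trees can thus be much longer than the database itself. As a consequence, negation depth gives a strict hierarchy of queries with no constant-factor speed-up (Corollary 4.8). No complexity-theoretic assumption is used.

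Section 2 reviews Global SLS-resolution and defines negation depth. Section 3 eliminates loops. Section 4 constructs the hard programs and proves the lower bound. Section 5 discusses related work, and Section 6 concludes.

## 2 Preliminaries and Negation Depth

Variables begin with a capital letter, and $\bar X$ denotes a tuple of variables.

**Definition 2.1.** A *program* is a finite set of clauses $A\leftarrow L_1,\dots,L_m$ without function symbols or constants, where $A$ is an atom and the $L_i$ are literals. Its *width* is the largest number of variables in a clause. Predicates occurring in heads are *intensional*, and the others are *extensional*. A *database* is a finite nonempty set of constants together with a set of extensional facts over them. Its *size* is the number of constants plus the number of facts.

Equality and a predicate $dom$, true of every constant, are always available. The top goal is $\leftarrow q$, where $q$ is an intensional predicate without arguments. Two programs are *equivalent* if $q$ has the same well-founded truth value under both on every database.

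We use the terminology of [19]. An *SLS-tree* is *successful* if it has a success leaf, and *failed* if every branch is infinite or ends at a failure leaf. A selected ground subgoal $\neg A$ is evaluated by a subsidiary tree for $\leftarrow A$. A selected non-ground negative subgoal *flounders*. A tree together with all its descendant trees is a *generalized SLS-tree*. A *positive loop* occurs when a selected subgoal is a variant of one of its ancestor subgoals. A *negative loop* occurs when a tree has the same root goal as one of its ancestor trees.

Fix a program and a database. For a set $J$ of ground intensional atoms, let $\Gamma(J)$ be the set of intensional atoms derivable from the ground clauses under two conventions: extensional literals are evaluated in the database, and an intensional literal $\neg A$ holds exactly when $A\notin J$.

**Definition 2.2 (Negation depth).** Let $H$ be the set of all ground intensional atoms. Put
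$$T_0=\Gamma(H),\qquad U_0=\Gamma(\emptyset),\qquad T_{d+1}=\Gamma(U_d),\qquad U_{d+1}=\Gamma(T_d).$$
An atom is *decided at depth $d$* if it belongs to $T_d$ or does not belong to $U_d$.

The sets $T_d$ increase to the set of atoms true in the well-founded model, and the sets $U_d$ decrease to the set of atoms that are not false [21]. A fixed program of width $w$ has $O(N^w)$ ground heads over $N$ constants, so both limits are reached at depth $O(N^w)$.

Depth charges nothing for positive recursion or for negated extensional atoms. To relate it to trees, define the *$d$-truncated tree* as follows. Ground negative extensional subgoals are looked up. If $d=0$, every selected ground negative intensional subgoal is replaced by $u^*$, a special subgoal that is never selected. If $d>0$, such a subgoal $\neg A$ is evaluated by the $(d-1)$-truncated tree for $\leftarrow A$. It is removed if that tree is failed, fails if that tree is successful, and is replaced by $u^*$ otherwise.

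**Lemma 2.1.** *Let $A$ be a ground intensional atom, and fix any computation rule. If the $d$-truncated tree for $\leftarrow A$ is successful, then $A\in T_d$. If it is failed, then $A\notin U_d$.*

**Proof:** Put $T_{-1}=\emptyset$ and $U_{-1}=H$, and use induction on $d$. A subgoal $\neg B$ is removed only if $B\notin U_{d-1}$, so a success leaf gives $A\in\Gamma(U_{d-1})$. It fails only if $B\in T_{d-1}$, so a ground proof of $A\in\Gamma(T_{d-1})$ lifts to a finite branch that does not end at a failure leaf. $\Box$

A lower bound on depth is therefore a lower bound on the chains of ancestor trees needed to settle the query. With tabling, the trees of such a chain need not be open at the same time, but each still depends on the next.

**Example 2.1.** On a path with $m$ edges, the clause $win(X)\leftarrow move(X,Y),\neg win(Y)$ needs depth $m$ to decide the first vertex. On paths it can be replaced by the following clauses, which need depth 1:
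$$\begin{array}{ll}
out(X)\leftarrow move(X,Y). & lose(X)\leftarrow dom(X),\neg out(X).\\
win(X)\leftarrow move(X,Y),lose(Y).\quad & lose(X)\leftarrow move(X,Y),win(Y).
\end{array}$$

If the databases carry a successor relation on all constants, with its first and last elements, then every polynomial-time Boolean query can be computed at depth 0 [1]. The absence of a built-in order is thus essential to our lower bound.

## 3 Loop Elimination

**Theorem 3.1.** *For every program $P$ there is a program $P'$ with predicates $q_t$ and $q_f$ such that the following holds on every database. Under the left-most computation rule, the generalized SLS-trees for $\leftarrow q_t$ and $\leftarrow q_f$ are finite, do not flounder, and contain no loops. The first is successful if and only if $q$ is true under $P$, and the second if and only if $q$ is false under $P$.*

**Proof:** On finite databases, both the truth and the falsity of $q$ are definable in least fixpoint logic [21]. Every sentence of that logic is equivalent on finite structures to one saying that the least fixpoint of a first-order formula $\varphi(S,\bar X)$, positive in $S$, contains a tuple $(z,\dots,z)$; see [12] and [7, Ch. 8]. We construct $q_t$. The construction of $q_f$ is the same.

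Let $S^0=\emptyset$ and $S^{i+1}=\{\bar x:\varphi(S^i,\bar x)\}$. The *rank* of a tuple is the least $i$ for which it lies in $S^i$, and is infinite if there is no such $i$. Define
$$base(\bar X)\equiv\varphi(\emptyset,\bar X),\qquad next(\bar Z,\bar W)\equiv\neg le(\bar W,\bar Z)\wedge\varphi(le(\cdot,\bar Z),\bar W).$$
Write these formulas with $\wedge,\neg,\exists$ and translate them into clauses, using one predicate for each subformula. Bind each quantified variable by a leading $dom$ subgoal. Add the clauses
$$\begin{array}{l}
le(\bar Y,\bar X)\leftarrow base(\bar Y).\\
le(\bar Y,\bar X)\leftarrow\neg base(\bar X),dom(\bar Z),base(\bar Z),climb(\bar Z,\bar Y,\bar X).\\
climb(\bar Z,\bar Y,\bar X)\leftarrow next(\bar Z,\bar Y).\\
climb(\bar Z,\bar Y,\bar X)\leftarrow\neg next(\bar Z,\bar X),dom(\bar W),next(\bar Z,\bar W),climb(\bar W,\bar Y,\bar X).\\
seek(Z,\dots,Z).\\
seek(\bar Z)\leftarrow dom(\bar W),next(\bar Z,\bar W),seek(\bar W).\\
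q_t\leftarrow dom(\bar Z),base(\bar Z),seek(\bar Z).
\end{array}$$
All selected intensional or negative subgoals are ground.

We claim that if $\bar x$ has finite rank $r$, then $le(\bar y,\bar x)$ has a finite generalized tree and succeeds exactly when $\bar y$ has rank at most $r$. For $r=1$, the second clause stops at its first literal. Let $r>1$. By induction, whenever $\bar z$ has rank $i<r$, the subgoal $next(\bar z,\bar w)$ has a finite generalized tree and succeeds exactly when $\bar w$ has rank $i+1$. The first argument of $climb$ starts at rank 1, gains one rank in each recursive call, and stops at rank $r-1$. This proves the claim.

Similarly, $seek$ visits exactly the tuples of finite rank, and each recursive call increases the rank. So the generalized tree for $q_t$ is finite and gives the right answer. Under the left-most rule, a ground subgoal that recurs below itself recurs forever. Hence there are no loops. $\Box$

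## 4 Irreducible Nested Negation

The rewriting above makes heavy use of nested negation. The following theorem shows that no rewriting can, in general, reduce it.

**Theorem 4.1.** *There is a fixed extensional vocabulary of unary and binary predicates with the following property. For every integer $c\ge1$ there are a program $P_c$ of width $32c+2$ and a number $\varepsilon>0$ such that, for all sufficiently large $N$ and all $1\le d\le N^c$, some databases $D_0,D_1$ of size at most $N$ satisfy:*

1. *Under $P_c$, the atom $q$ is false on $D_0$ and true on $D_1$. On both it is decided at depth $d$, and its generalized SLS-tree under the left-most rule is finite.*
2. *For every program $Q$ of width at most $\varepsilon\sqrt{\log N}$, we have $q\in T_{d-1}$ on $D_0$ if and only if $q\in T_{d-1}$ on $D_1$, and likewise for $U_{d-1}$. So if $Q$ gives $q$ different truth values on $D_0$ and $D_1$, then $q$ is undecided at depth $d-1$ on both.*

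The program $Q$ may depend on $N$ and $d$, and may have any number of clauses.

The construction has two parts. The first is a *clock*, a small graph on which $k$ tokens moving together trace a very long path. The second attaches vectors to the tokens. To show that the current vectors have a nonzero sum, one exhibits suitable vectors with sum zero at the previous time. To show that their sum is zero, one must rule out all such witnesses. We shall prove that this costs one negation for each step of the clock.

Throughout the section, put
$$b=4c,\quad k=4b,\quad n=\lceil N^{1/4}\rceil,\quad K=\lfloor\varepsilon\sqrt{\log N}\rfloor,\quad M=k(K+1).$$
Constants hidden in $O(\cdot)$ depend only on $c$. We take $\varepsilon$ small enough and then $N$ large enough. Sets are identified with vectors over $\mathbb F_2$, so $+$ on sets is symmetric difference.

**The clock.** We first need hash functions that can be updated one digit at a time and have few collisions on every small set. Let $[n]=\{0,\dots,n-1\}$.

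**Lemma 4.2.** *There are tables $\tau_1,\dots,\tau_k:\{1,\dots,b\}\times[n]\to\mathbb Z_n$ such that the functions $h_i(x)=\sum_j\tau_i(j,x_j)$ satisfy*
$$\sum_{i=1}^k|h_i(X)|\ge(k-b)|X|\qquad\text{for every }X\subseteq[n]^b\text{ with }|X|\le2M.$$

**Proof:** Choose all table entries independently and uniformly. Call a pair $(j,y)$ a *character*, and regard $x\in[n]^b$ as the set of its characters $(j,x_j)$. An *obstruction of length $r$* consists of distinct characters $\alpha_1,\dots,\alpha_r$ and $r+1$ distinct pairs $(i,\ell)$ with $\ell\le r$, each with an equation
$$\tau_i(\alpha_\ell)=\sum_{m<\ell}\gamma_m\tau_i(\alpha_m),\qquad\gamma_m\in\{-1,0,1\}.$$
Exposing the entries in order shows that all $r+1$ equations hold with probability $n^{-r-1}$. There are at most $(bn)^r(kr3^r)^{r+1}$ obstructions of length $r$. So the probability that some obstruction of length at most $2bM$ holds is at most $2^{O(M^2)}/n<1$. Fix tables for which none holds.

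Given $X$, list its characters $\alpha_1,\alpha_2,\dots$ so that their frequencies in $X$ satisfy $\nu_1\ge\nu_2\ge\cdots$. Then $\sum_\ell\nu_\ell=b|X|$. Call $(i,\ell)$ a *pivot* if there are distinct $x,x'\in X$ with $h_i(x)=h_i(x')$ such that $\alpha_\ell$ is the last character belonging to exactly one of them.

Each pivot yields an equation of the above form. Hence, for every $r$, at most $r$ pivots have $\ell\le r$. If the pivots are sorted by $\ell$, the $r$-th therefore has $\ell\ge r$, and so
$$\sum_{\text{pivots }(i,\ell)}\nu_\ell\le b|X|.$$
For fixed $i$, delete from $X$ every member containing a character $\alpha_\ell$ for which $(i,\ell)$ is a pivot. Then $h_i$ is injective on what remains. Summing over $i$ proves the lemma. $\Box$

Consider a counter with $b$ digits in $[n]$ and controls ${\uparrow_j},{\downarrow_j}$ for $1\le j\le b$. An *instruction* $(s,j,y;s',y')$ applies when the control is $s$ and digit $j$ is $y$. It changes them to $s'$ and $y'$. The instructions are
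$$\begin{array}{ll}
({\uparrow_j},j,n-1;{\uparrow_{j+1}},0)\ \ (j<b),\qquad & ({\uparrow_j},j,y;{\downarrow_j},y+1)\ \ (y<n-1),\\
({\downarrow_{j+1}},j,0;{\downarrow_j},0)\ \ (j<b), & ({\downarrow_1},1,y;{\uparrow_1},y)\ \ (y\in[n]).
\end{array}$$
Every configuration has at most one successor and at most one predecessor. The configuration $({\downarrow_b},\bar0)$ has no predecessor, and the run from it visits $({\uparrow_1},x)$ for every $x\in[n]^b$. Its component is therefore a directed path of length at least $n^b$.

To each instruction $\iota$ assign two words $out(\iota)$ and $in(\iota)$ over $\{1,2,3\}$, beginning with 1 and 2 respectively and having no two equal adjacent letters. Choose these words all distinct and of the least possible common length. Let $W$ be the set of their prefixes, so $|W|=O(n)$. Make $W$ an oriented tree by joining $w$ and $we$ with an arc of color $e$. Arcs point away from the root in the subtree of the word 1, and toward the root in the subtree of the word 2.

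By the prime number theorem, there are distinct primes $\mu_1,\dots,\mu_k$ in $(n^{1/b},2n^{1/b}]$.

**Definition 4.1 (Clock).** A *point* of *track* $i\in\{1,\dots,k\}$ is a tuple $(i,s,\bar r,z,w)$, where $s$ is a control, $\bar r\in\mathbb Z_{\mu_i}^b$, $z\in\mathbb Z_n$ and $w\in W$. There are two kinds of arcs.

1. Points that differ only in $w$ are joined as in the tree $W$.
2. For each instruction $\iota=(s,j,y;s',y')$, every point $(i,s,\bar r,z,out(\iota))$ with $r_j=y\bmod\mu_i$ has an arc of color 0 to
$$(i,\ s',\ \bar r',\ z-\tau_i(j,y)+\tau_i(j,y'),\ in(\iota)).$$
Here $\bar r'$ is $\bar r$ with $r_j$ replaced by $y'\bmod\mu_i$.

A configuration $(s,x)$ and a word $w\in W$ determine a *state*, namely the set
$$\{(i,\ s,\ x\bmod\mu_i,\ h_i(x),\ w):1\le i\le k\}.$$

There are $O(n^3)$ points. Each point $u$ meets at most one arc of each color $e\in\{0,1,2,3\}$. If there is such an arc, we denote its other end by $u\cdot e$, whatever its direction. By Lemma 4.2 with $|X|=2$, distinct triples $(s,x,w)$ give distinct states.

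We say that a state $t$ *moves under $e$* if $u\cdot e$ is defined for all $u\in t$.

**Lemma 4.3.** *The clock has the following properties.*

1. *If $t$ moves under $e$, then $t\cdot e$ is a state, and the $k$ arcs between them have the same direction. Otherwise $u\cdot e$ is defined for at most $b-1$ points $u\in t$.*
2. *A sum of $m\le2M$ distinct states contains at least $2bm$ points.*
3. *In the directed graph on states given by the moves, some component is an oriented tree containing a directed path $t_0\to t_1\to\cdots\to t_{N^c+1}$.*

**Proof:** Part 1 is immediate for colors 1, 2 and 3. For color 0, arcs exist only at the words $out(\iota)$ and $in(\iota)$. Suppose the word of $t$ is $out(\iota)$. If $\iota$ applies to the configuration, then $t\cdot0$ is the state of the next configuration with word $in(\iota)$. If the control is wrong, no point has an arc of color 0. If the digit is wrong, then $0<|x_j-y|<n$, and this number is divisible by at most $b-1$ of the primes. The case $in(\iota)$ is symmetric.

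States with different controls or words are disjoint. By Lemma 4.2, $m$ distinct states thus cover at least $3bm$ points. They do so with $4bm$ incidences, so at least $2bm$ points are covered exactly once. This proves part 2.

The graph on states has one copy of $W$ for each configuration and one further arc for each step of the counter. Take for $t_0$ the state of $({\downarrow_b},\bar0)$ with the empty word. Each step of the counter gives a directed path of at least three arcs between the roots of two copies. Since $n^b\ge N^c$, part 3 follows. $\Box$

The *distance* of a state is its undirected distance from $t_0$, which is infinite outside the component of $t_0$. In particular, $t_\theta$ has distance $\theta$.

**The databases and the program.** Let $V=\mathbb F_2^{30M^2}$, and let $I$ be a set of $2^{5M}$ *indices*.

**Lemma 4.4.** *There are linear maps $\varphi_{e,a}:V\to\mathbb F_2$, one for each color $e$ and index $a$, such that:*

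1. *Any $4M$ of them are linearly independent.*
2. *Given $r\le M$ independent vectors $f_1,\dots,f_r$, bits $\beta_{e,\ell}$, and at most $M$ excluded indices, some index $a$ that is not excluded has $\varphi_{e,a}(f_\ell)=\beta_{e,\ell}$ for all $e$ and $\ell$.*

**Proof:** Choose the maps independently and uniformly. The first property fails with probability at most $(4|I|)^{4M}2^{-30M^2}\le1/4$. The second has $2^{O(M^3)}$ instances. Each fails with probability at most $(1-2^{-4M})^{|I|-M}\le\exp(1-2^M)$. Since $M$ is large, both properties hold with positive probability. $\Box$

A *cell* is a triple $(u,a,f)$ consisting of a point, an index and a vector in $V$. A *row over* a state $t$ is a list of $k$ cells with a common index, whose points are those of $t$ in track order. The *sum* of a row is the sum of its vectors.

**Definition 4.2.** The constants of $D_0$ and $D_1$ are the indices, the cells, and one *link* for each row over $t_0$ with sum zero. The facts are as follows.

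1. $index(x,a)$ holds if the cell $x$ has index $a$.
2. $link(h,x)$ holds if the cell $x$ belongs to the row of the link $h$.
3. $first(x)$ holds if the point of the cell $x$ belongs to $t_1$.
4. Let $x=(u,a,f)$ and $y=(v,a',g)$, where $a\ne a'$ and $u\to v$ is an arc of color $e$. Then $agree_e(x,y)$ holds if $\varphi_{e,a'}(f)=\varphi_{e,a}(g)$, and $differ_e(x,y)$ holds otherwise.
5. One row $y_1,\dots,y_k$ over $t_{d+1}$ is *marked* by the facts $mark(y_i,y_{i+1})$, $1\le i<k$.

The two databases differ only in the marked row. Its sum is zero in $D_0$ and nonzero in $D_1$.

Each database has size $O(n^3)\cdot2^{O(M^2)}$, which is at most $N$.

Let $Step_e(\bar X,\bar Y)$ abbreviate the conjunction
$$differ_e(X_1,Y_1),agree_e(X_2,Y_2),\dots,agree_e(X_k,Y_k),index(X_1,A),\dots,index(X_k,A).$$
The program $P_c$ consists of the following clauses, for $e=0,1,2,3$:
$$\begin{array}{l}
q\leftarrow mark(Y_1,Y_2),\dots,mark(Y_{k-1},Y_k),nz(\bar Y).\\
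nz(\bar Y)\leftarrow Step_e(\bar X,\bar Y),link(H,X_1),\dots,link(H,X_k).\\
nz(\bar Y)\leftarrow Step_e(\bar X,\bar Y),live(\bar X),\neg nz(\bar X).\\
live(\bar Y)\leftarrow first(Y_1),\dots,first(Y_k).\\
live(\bar Y)\leftarrow agree_e(X_1,Y_1),\dots,agree_e(X_k,Y_k),live(\bar X).
\end{array}$$
Its width is $2k+2=32c+2$.

**Lemma 4.5.** *Let $\bar y$ be a row over $t_\theta$, where $1\le\theta\le d+1$. Then $nz(\bar y)$ is decided at depth $\theta-1$, and it is true if and only if $\bar y$ has nonzero sum. Its generalized SLS-tree under the left-most rule is finite.*

**Proof:** Let $\bar y$ have index $a'$ and vectors $g_1,\dots,g_k$. By Lemma 4.3(1), $Step_e(\bar x,\bar y)$ holds exactly when three conditions are met: $\bar x$ is a row over a state $t$ with an arc $t\to t_\theta$ of color $e$, its index $a$ differs from $a'$, and its vectors satisfy
$$\varphi_{e,a'}(f_1)=\varphi_{e,a}(g_1)+1,\qquad\varphi_{e,a'}(f_i)=\varphi_{e,a}(g_i)\quad(i\ge2).$$

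Fix such an arc and an index $a\ne a'$. A solution with $\sum f_i=0$ exists if and only if $\varphi_{e,a}(\sum g_i)=1$. Necessity follows by adding the equations. For sufficiency, solve for $f_2,\dots,f_k$, which is possible because $\varphi_{e,a'}\ne0$, and let $f_1$ be their sum. By Lemma 4.4(2), a suitable $a$ exists if and only if $\sum g_i\ne0$.

The predicate $live$ is defined without negation. On cells whose points form a state $t$ in track order, it holds exactly when there is a directed path from $t_1$ to $t$. The component of $t_0$ is an oriented tree. So for $\theta=1$ only the clauses for $nz$ containing $link$ can contribute, through the rows over $t_0$ with sum zero. For $\theta>1$ only the clauses containing $\neg nz$ can contribute, through the rows over $t_{\theta-1}$. The first two assertions follow by induction.

Under the left-most rule, all intensional calls are ground. Each recursive call moves backward along an arc of a finite oriented tree. Hence the generalized tree is finite. $\Box$

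This proves part 1 of Theorem 4.1.

**What a program can observe.** For part 2 we must account for everything a program can learn by combining several states. Let $Z_\theta$ be the set of sums of at most $M$ distinct states of distance at most $\theta$. The empty sum is included.

We need a similar notion for the two ends of an arc. Fix a color $e$. Take a left and a right copy of the set of points, and identify the left copy of $u$ with the right copy of $u\cdot e$ whenever $u\cdot e$ is defined. For a set $z$ of points, let $\lambda(z)$ and $\rho(z)$ be its left and right images. Both maps are linear and injective. Let $Y_{e,\theta}$ be the set of sums of at most $M$ distinct vectors of the form $\lambda(t)$ or $\rho(t)$, where $t$ is a state of distance at most $\theta$.

**Lemma 4.6.** *For all $e$ and $\theta\ge0$:*

1. *If the sum of two members of $Z_\theta$ has at most $M$ elements, then it belongs to $Z_\theta$. The same holds for $Y_{e,\theta}$.*
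2. *If $z\in Z_\theta$, then $\lambda(z)\in Y_{e,\theta}$. If $\lambda(z)\in Y_{e,\theta}$, then $z\in Z_{\theta+1}$.*
3. *$\lambda(z)+\rho(z')\in Y_{e,\theta}$ if and only if $\lambda(z')+\rho(z)\in Y_{e,\theta}$.*

**Proof:** A sum of two members of $Z_\theta$ is a sum of $m\le2M$ distinct states of distance at most $\theta$. By Lemma 4.3(2), it has at least $m$ elements. This proves part 1 for $Z_\theta$.

If $t$ moves under $e$, then $\rho(t)=\lambda(t\cdot e)$. Otherwise call $\rho(t)$ *blocked*. A blocked vector has at most $b-1$ elements in the left copy. Consider a sum of at most $2M$ distinct vectors, of which $m_1$ are left images of states and $m_2$ are blocked. The first group sums to at least $2bm_1$ elements, all in the left copy. The second sums to at least $2bm_2$ elements, at most $(b-1)m_2$ of them in the left copy. So the whole sum has at least
$$2bm_1+2bm_2-2(b-1)m_2\ge m_1+m_2$$
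elements. This proves part 1 for $Y_{e,\theta}$.

The same count shows that the sum lies within the left copy only if $m_2=0$. Hence, if $\lambda(z)\in Y_{e,\theta}$, every summand is the left image of a state of distance at most $\theta+1$. This gives the second assertion of part 2, and the first holds by definition. Part 3 follows by exchanging the two copies. $\Box$

**Definition 4.3 (Positions).** A *position* $\pi$ consists of distinct indices $a_1,\dots,a_r$ and a list of cells $(u_p,a_{j(p)},f_p)$, $p=1,\dots,s$, where $r,s\le M$. Cells may be repeated. We call $p$ an *entry* and $j(p)$ its *slot*. The *shape* of $\pi$ consists of $r$, $s$, the points $u_p$ and the slots $j(p)$.

For a set $S$ of entries, put
$$f(S)=\sum_{p\in S}f_p,\qquad z(S)=\sum_{p\in S}\{u_p\},\qquad S_j=\{p\in S:j(p)=j\}.$$

1. $S$ is a *$\theta$-set* if $z(S_j)\in Z_\theta$ for every slot $j$. We write $Null_\theta(\pi)$ for the family of $\theta$-sets $S$ with $f(S)=0$.
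2. A *$\theta$-test of kind $(e,j,j')$* is a pair $(S,S')$ of sets of entries in slots $j$ and $j'$ respectively, subject to the following condition. If $j\ne j'$, then $\lambda(z(S))+\rho(z(S'))\in Y_{e,\theta}$. If $j=j'$, then $S'=\emptyset$ and $z(S)\in Z_\theta$. The *value* of the test is
$$\varphi_{e,a_{j'}}(f(S))+\varphi_{e,a_j}(f(S')).$$

Which sets and pairs are $\theta$-sets and $\theta$-tests depends only on the shape. By Lemma 4.6(1), the $\theta$-sets form a vector space, and so do the $\theta$-tests of any one kind. The value is linear on the latter space. By Lemma 4.6(3), for $j\ne j'$ the tests of kind $(e,j',j)$ merely repeat those of kind $(e,j,j')$.

**Definition 4.4.** Let $\pi,\pi'$ have the same shape. Write $\pi\equiv_\theta\pi'$ if $Null_\theta(\pi)=Null_\theta(\pi')$ and every $\theta$-test has the same value in both. Write $\pi\preceq_\theta\pi'$ if, in addition,
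$$Null_{\theta+1}(\pi')\subseteq Null_{\theta+1}(\pi).$$

Both relations survive the deletion of corresponding entries and of empty slots. Moreover, $\pi\equiv_{\theta+1}\pi'$ implies both $\pi\preceq_\theta\pi'$ and $\pi'\preceq_\theta\pi$.

The next lemma is the key step. Its conclusion has the same $\theta$ as its hypothesis, so it can be applied arbitrarily often. This is why positive recursion cannot advance the clock.

**Lemma 4.7.** *Suppose $\pi\preceq_\theta\pi'$, and let the position $\hat\pi$ extend $\pi$ by one new index, or by one cell in an existing slot. Then $\pi'$ has an extension $\hat\pi'$ with $\hat\pi\preceq_\theta\hat\pi'$.*

**Proof:** We use primes for the indices and vectors of $\pi'$.

Suppose first that a new index $a$ is added. By the inclusion in Definition 4.4, the assignment $f'(S)\mapsto f(S)$, for $(\theta+1)$-sets $S$, is a well-defined linear map. Its domain has dimension at most $M$. Apply Lemma 4.4(2) to a basis of the domain. We obtain an index $a'$ not in $\pi'$ such that
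$$\varphi_{e,a'}(f'(S))=\varphi_{e,a}(f(S))\qquad\text{for all colors }e\text{ and all }(\theta+1)\text{-sets }S.$$
Add $a'$ to $\pi'$. The null families do not change. Every nontrivial new test has the form $(S,\emptyset)$ with $\lambda(z(S))\in Y_{e,\theta}$. By Lemma 4.6(2), $S$ is a $(\theta+1)$-set, so the two values agree.

Now suppose that an entry $p$ is added in slot $j$. We must choose its vector $f'_p$. Two tests of the same kind that both involve $p$ differ by an old test. So for each kind $(e,j,j')$ having a test that involves $p$, it suffices to make one such test agree. There are two cases.

*Case 1: some $R\in Null_\theta(\hat\pi)$ contains $p$.* Put $f'_p=f'(R\setminus\{p\})$, so that $f(R)=f'(R)=0$. Let $\eta\in\{\theta,\theta+1\}$. In either position, an $\eta$-set $S$ containing $p$ has the same vector sum as the old $\eta$-set $S+R$. Hence both conditions on null families are inherited.

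By Lemma 4.6(2) and Definition 4.3, $(R_\ell,\emptyset)$ is a $\theta$-test of kind $(e,\ell,j')$ for all $e,\ell,j'$. For $\ell=j$ it involves $p$, and for $\ell\ne j$ it is old. Since $f(R)=f'(R)=0$, in either position the value for $\ell=j$ is the sum of the values for $\ell\ne j$. So this test agrees.

*Case 2: no member of $Null_\theta(\hat\pi)$ contains $p$.* Each kind $(e,j,j')$ prescribes at most the single bit $\varphi_{e,a'_{j'}}(f'_p)$. These at most $4M$ equations are independent by Lemma 4.4(1). They have at least $2^{30M^2-4M}>2^M$ solutions. Choose a solution outside the span of the old vectors of $\pi'$. Then all tests agree, and $f'(S)\ne0$ for every $S$ containing $p$. Thus neither position acquires a null $\theta$-set, and $\pi'$ acquires no null $(\theta+1)$-set. $\Box$

**Proof of Theorem 4.1:** It remains to prove part 2. Let $Q$ have width at most $K$.

A list of at most $K$ distinct constants in either database determines a position. Its cells are those of the marked row, followed by one cell for each listed cell and $k$ cells for each listed link. Its slots hold the indices of these cells and the listed indices. There are at most $k(K+1)=M$ cells and at most $K+1$ slots.

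Let $\sigma$ be an injective map from at most $K$ constants of one database to the other, sending indices to indices, cells to cells and links to links. Let $\pi,\pi'$ be the positions determined by its domain and its image, listed in corresponding order. Suppose that they have the same shape, and that each listed index and its image occupy corresponding slots. Call $\sigma$ a *$\theta$-match* if $\pi\equiv_\theta\pi'$, and a *$\theta$-embedding* if $\pi\preceq_\theta\pi'$. We make three observations.

(a) *A $\theta$-match preserves all extensional literals.* Two entries are the same cell exactly when they have the same point and slot and together form a null 0-set. So equality, $link$ and $mark$ are preserved in both directions. The predicates $index$ and $first$ depend only on the shape. Finally, let $p,p'$ lie in different slots, with $u_p\cdot e=u_{p'}$. Then $\lambda(\{u_p\})+\rho(\{u_{p'}\})=0$, so $(\{p\},\{p'\})$ is a 0-test. Its value and the shape determine $agree_e$ and $differ_e$.

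(b) *A $\theta$-embedding defined on fewer than $K$ constants extends to any further constant.* Use Lemma 4.7 to add the index of that constant, if it is new, and then its cells one at a time. The cells of a link form a null 0-set, so their images also form the row of a link. The extension is injective because equality of cells is preserved in both directions and distinct slots hold distinct indices.

(c) *The empty map is a $d$-match.* The two positions consist of the marked rows, in a single slot. Suppose that a nonempty $z\subseteq t_{d+1}$ belonged to $Z_d$. Then $z+t_{d+1}$ would be a sum of at least two and at most $M+1$ distinct states. By Lemma 4.3(2), it would have at least $4b=k$ points, although it is a proper subset of $t_{d+1}$. Hence the only $d$-set is empty, and all $d$-tests are trivial.

Call a pair $(J_0,J_1)$ of sets of intensional atoms *$\theta$-invariant* if
$$A\in J_0\iff\sigma(A)\in J_1$$
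for every $\theta$-match $\sigma$ from $D_0$ to $D_1$ and every atom $A$ over its domain. Let $\Gamma_i$ be the operator $\Gamma$ for $Q$ on $D_i$. We claim that if $(J_0,J_1)$ is $\theta$-invariant, then $(\Gamma_0(J_0),\Gamma_1(J_1))$ is $(\theta+1)$-invariant.

We first show that every $\theta$-embedding $\sigma$ from $D_0$ to $D_1$ sends atoms $A\in\Gamma_0(J_0)$ over its domain into $\Gamma_1(J_1)$. Use induction on the height of a derivation of $A$. The last ground clause of the derivation contains at most $K$ constants. Restrict $\sigma$ to the constants of $A$, and extend it by (b) to all constants of this clause. Consider the image of the body. Its extensional literals hold by (a). Its negative intensional literals hold by invariance, since a $\theta$-embedding is a $\theta$-match. Its positive intensional atoms are derivable by induction. Thus $\sigma(A)\in\Gamma_1(J_1)$.

The same argument applies from $D_1$ to $D_0$. A $(\theta+1)$-match and its inverse are both $\theta$-embeddings, so the claim follows.

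The pairs $(\emptyset,\emptyset)$ and $(H,H)$ are 0-invariant. By the claim and Definition 2.2, the two sets $T_{d-1}$ form a $d$-invariant pair, and so do the two sets $U_{d-1}$. Applying this to the atom $q$ and the empty map of (c) proves part 2. $\Box$

Part 2 remains true if the same further database, on new constants, is added to both $D_0$ and $D_1$. In the proof, simply let every $\sigma$ send the new constants in its domain to themselves. This lets us pin down the worst-case depth of a query over all databases.

**Corollary 4.8.** *For every integer $c\ge1$ there is a program that decides $q$ at depth $N^c$ on every database with $N$ constants. For every equivalent program and all sufficiently large $N$, some database with $N$ constants requires depth at least $(N-\lceil\sqrt N\rceil)^c-1$.*

**Proof:** We equip $P_{2c}$ with a counter that limits its depth. Introduce extensional predicates $succ$, $top$ and $bottom$, and define $path$ as the transitive closure of $succ$. For $1\le j\le c$, add a clause deriving $dec(\bar V,\bar W)$ from the following literals:

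- $W_i=V_i$ for $i<j$;
- $succ(W_j,V_j)$ and $\neg path(V_j,W_j)$;
- $bottom(V_i)$ and $top(W_i)$ for $i>j$.

Give $nz$ further arguments $\bar V=V_1,\dots,V_c$, and require $top(V_1),\dots,top(V_c)$ in the clause for $q$. Replace $\neg nz(\bar X)$ by $dec(\bar V,\bar W),\neg nz(\bar X,\bar W)$.

On every database, the relation $succ(W,V)\wedge\neg path(V,W)$ is acyclic. Hence $dec$ is acyclic, and its chains have at most $N^c-1$ steps. It is decided at depth 1. By induction, $nz(\bar y,\bar v)$ is decided at depth $h+1$, where $h$ is the length of the longest $dec$-chain from $\bar v$. So $q$ is decided at depth $N^c$.

For the lower bound, put $N'=\lceil\sqrt N\rceil$ and $d=(N-N')^c-1\le(N')^{2c}$. Take the databases of Theorem 4.1 for $2c$, $N'$ and $d$. Bring the number of constants up to $N$ by adding a $succ$-chain, with its ends marked by $bottom$ and $top$. The chain has at least $N-N'$ constants, so the counter allows the $d$ decrements that are needed. Thus $q$ is still false on one database and true on the other. Any fixed program has width at most $\varepsilon\sqrt{\log N'}$ for large $N$. If it is equivalent to ours, it leaves $q$ undecided at depth $d-1$. $\Box$

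## 5 Related Work

The question studied here comes from the two ancestor relations of SLTNF-resolution [19]. That paper, like the work on SLG-resolution [5], concerns the evaluation of a given program. Our lower bound concerns all function-free programs for a given query and does not depend on the correctness of any particular tabling procedure.

Earlier lower bounds fall into two groups. The first counts negations or quantifier alternations. Kolaitis [13] separated stratified programs from fixpoint logic, and Grädel and McColm [10] proved hierarchy theorems for stratified Datalog and infinitary logic. The closest quantitative work we know is [2]. It gives a linear lower bound on alternation for two variables, and the bound $\log_{k+1}n-2$ for $k$ variables on $n$-element structures. It also observes that extra variables cannot compensate for a bounded number of alternations.

A first-order sentence with $K$ variables and $d$ alternating quantifier blocks, the first existential, translates into a program of width at most $K$ that decides it at depth $d-1$. Theorem 4.1 therefore gives alternation lower bounds of every polynomial degree. They hold for structures distinguishable with $O(c)$ variables, against sentences with any fixed larger number of variables.

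The second group counts all quantifiers, or equivalently rounds of the Weisfeiler–Leman algorithm. Berkholz and Nordström [3] obtained high polynomial bounds using relations of growing arity. For graphs and dimension $k$, the bound $\Omega(n^{k/2})$ is proved in [11] and $\Omega(n^{k-1})$ in [23]. In [6], a bound of $\Omega(n^{k/(j+1)})$ is shown to survive an increase of the dimension to $k+j-1$, for $1\le j<k$. Göös et al. [9] give formulas with resolution refutations of logarithmic width whose depth stays large at much greater width. Bounds of this group charge for positive recursion as well, so they do not bound negation depth. In our setting, a whole least model is computed for free between two negations.

Several ingredients of our proof have earlier sources. Parity constraints on small fibers go back to Cai, Fürer and Immerman [4]. Reusing a small structure along a long computation is the idea behind condensation and compression [3, 11]. The tracks of the clock act as an intersection of automata, as in Kozen [15]. Lemma 4.2 is a small-set version of Thorup's result that simple tabulation gives expanders [20], and it follows his idea of ordering characters by frequency. Preservation under embeddings is an existential pebble game argument in the style of Kolaitis and Vardi [14]. What we add is the family of interchangeable indices and the one-sided invariant of Definition 4.4. Together they allow unlimited positive recursion while forcing one negation for each step of the clock.

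Finally, Flum, Kubierschky and Ludäscher [8] showed that well-founded Datalog can be rewritten to have two-valued models. Theorem 3.1 obtains finite left-to-right evaluation as well. Its proof is a sequential form of Moschovakis' stage comparison [16].

## 6 Conclusions and Further Work

For function-free programs over finite unordered databases, the two difficulties of Global SLS-resolution differ in nature. Loops come from the way a program is written and can always be removed. Nested negation can belong to the query itself. Its optimal depth can have any polynomial degree, and there are programs whose depth no rewriting reduces by even one level on the databases constructed here.

Two questions remain. Our programs of width $w$ force depth $N^{\Omega(w)}$ against the upper bound $O(N^w)$, and we have not determined the best constant in the exponent. We also do not know how far the width allowed to competing programs can be raised beyond $\varepsilon\sqrt{\log N}$.
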